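# A homogenization theory for trajectory inference from finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waddington-OT infers trajectories of cells by composing entropic optimal transport plans between consecutive snapshots. We determine what it computes when each cell has a bounded number of plausible successors. With $T$ time steps and $n\asymp T^{d/2}$ independent cells per snapshot, on the torus of dimension $d\ge3$, the inferred law on paths converges in probability to a diffusion. The limit has the correct marginals, but its diffusivity is multiplied by a universal function $D$ of the local sampling density. We give a variational formula for $D$ in terms of the entropic transport plan between two Poisson processes. The function $D$ is everywhere larger than $1$, tends to $1$ at high density, and grows like the power $-2/d$ at low density. Sampling error therefore acts as an additional noise, which is large in rare cell states and is not removed by lowering the regularization.

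## 1. Introduction

Single-cell sequencing destroys the cells that it measures. A time course thus consists of unrelated samples, and trajectories have to be inferred. A widely used method is Waddington-OT [18]. It solves an entropic transport problem between each pair of consecutive samples and glues the plans into a Markov chain.

Lavenant, Zhang, Kim and Schiebinger [14] gave this procedure a target. A diffusion with gradient drift has the least entropy among all laws with its marginals, so gluing *exact* marginals discretizes a problem that the ground truth solves. They observed in simulations that gluing *sampled* marginals gives erratic paths, and introduced a global regression to avoid this. They did not describe the law that gluing produces from samples.

We show that this law converges to another diffusion, and we identify its generator.

### 1.1 Mathematical setup

The state space is $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, and $y-x$ denotes a shortest representative of the difference. The ground truth $\mathbf P$ is the law on $\Omega=C([0,1],\mathcal X)$ of
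$$dX_t=-\nabla\Psi(t,X_t)\,dt+\sigma_0\,dB_t, \tag{1.1}$$
with $\Psi$ smooth and a smooth positive initial density. Its marginals $\rho_t$ satisfy
$$\partial_t\rho+\operatorname{div}(\rho\nabla\psi)=0 \tag{1.2}$$
with $\psi=-\Psi-\frac{\sigma_0^2}2\log\rho$. Its generator is $\nabla\psi\cdot\nabla+\frac{\sigma_0^2}{2\rho}\operatorname{div}(\rho\nabla\,\cdot\,)$.

### 1.2 Inference goal

At each time $t_i=i/T$, $0\le i\le T$, we observe a sample $\mathsf x_i=(x_{i,1},\dots,x_{i,n})$ of $\rho_{t_i}$. All the points are independent. The user chooses $\sigma>0$, ideally $\sigma=\sigma_0$, and sets $\varepsilon=\sigma^2/T$.

The *Sinkhorn matrix* of two $n$-tuples $\mathsf x,\mathsf y$ is the doubly stochastic matrix that minimizes
$$\sum_{k,l}\pi_{kl}\Big(\log\pi_{kl}+\frac{|y_l-x_k|^2}{2\varepsilon}\Big).$$
Let $\pi^i$ be the Sinkhorn matrix of $\mathsf x_i,\mathsf x_{i+1}$. Draw $k_0$ uniformly and $k_{i+1}$ from row $k_i$ of $\pi^i$. Set $X_{t_i}=x_{i,k_i}$ and interpolate along segments. Given the data, the law of $X$ is the Waddington-OT estimator $\mathbf R^T\in\mathcal P(\Omega)$.

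Our goal is to find its limit when
$$T\to\infty,\qquad n\varepsilon^{d/2}\to\theta\in(0,\infty). \tag{1.3}$$
Here $\theta\rho_t(x)$ is the mean number of observed cells in a cube at $x$ whose side is the diffusion length $\sqrt\varepsilon$ of one step. In this regime every single transition remains random and far from Gaussian, however large $n$ is.

### 1.3 Summary of contribution

**Theorem 1.1** (see Theorems 2.2 and 2.3). *There is a continuous function $D:(0,\infty)\to(1,\infty)$, depending only on $d$, such that under (1.3) the estimator $\mathbf R^T$ converges narrowly, in probability, to the diffusion with initial density $\rho_0$ and generator*
$$\nabla\psi\cdot\nabla+\frac{\sigma^2}{2\rho}\operatorname{div}\big(\rho\,D(\theta\rho)\,\nabla\,\cdot\,\big).$$
*Moreover $c_d\lambda^{-2/d}\le D(\lambda)\le(1+C_d\lambda^{-1/d})^2$.*

Up to constants depending only on $d$, the inferred diffusivity is therefore
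$$\sigma^2+T\,(n\rho_t(x))^{-2/d}.$$
The limit has exactly the marginals $\rho_t$, so a comparison with held-out snapshots cannot reveal the error. The error does affect the fate probabilities of individual cells (Corollary 2.4). If some states are rare enough, no choice of $\sigma$ corrects it (Corollary 2.5).

The proof rests on three facts.

1. In coordinates that follow the flow of $\nabla\psi$, the asymmetric part of the cost is, to leading order, a function of $x$ plus a function of $y$. The Sinkhorn matrix ignores such terms. A cell together with its whole snapshot then performs a chain of reversible steps.
2. The transition probabilities solve a global optimization problem, but they are asymptotically local. They converge to the entropic plan between two Poisson processes (Theorem 2.6).
3. Local convergence on average does not exclude thin barriers that the chain cannot cross. An exact inequality for the response of a Sinkhorn matrix to the motion of one point (Lemma A.1) excludes them. The same inequality gives $D>1$.

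### 1.4 Organization of the article

Section 2 states the results, deduces the main theorem from two intermediate theorems, and then proves those. Section 3 lists what remains open. Appendix A contains two deterministic lemmas.

### 1.5 Related work

**Trajectory inference.** The consistency theorem of [14], and the estimators of [5, 22], concern regressions that modify the observed marginals. Minimax estimation of velocities from snapshots is studied in [15, 24]. The closest result on gluing is that of Yao, Kim and Schiebinger [23], who prove stability in relative entropy uniformly in the number of marginals. They assume densities bounded above and below, which excludes empirical measures. Agarwal, Harchaoui, Mulcahy and Pal [1] compare a Schrödinger bridge between equal smooth marginals with a Langevin step. Boïté, Delon and Nadjahi [3] study the average of a single empirical plan. We know of no earlier identification of the limit in the regime (1.3).

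**Random matching.** Huesmann and Sturm [11] constructed the optimal transport from Lebesgue measure to a Poisson process. We use their allocation, and we follow them in minimizing a mean cost over equivariant plans. Convergence of the matching cost for $d\ge3$ is proved in [9], and matchings of two Poisson processes are studied in [10]. Our trial plan in Section 2.2 is a "shadow" in the sense of Eckstein and Nutz [7]. Lemma A.2 adapts the monotonicity argument of [4].

**Homogenization.** The formula for $D$ has the form found for reversible chains by Kipnis and Varadhan [12] and De Masi, Ferrari, Goldstein and Wick [6]. We use the forward–backward martingales of Lyons and Zheng [16] and a variant of stochastic two-scale convergence [25, 8]. In [8] the jump rates are prescribed stationary functions of one point process. Here they depend on two entire inhomogeneous samples, one of which is replaced at every step.

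## 2. Theoretical results: the scaling limit of Waddington-OT

### Setting and notations

From now on $\rho$ is any smooth positive curve of probability densities, $\psi$ is a smooth solution of (1.2), and (1.3) holds. Constants $c,C$ do not depend on $T$. We write $\mu[G]=\int G\,d\mu$, and $\mathrm H$ for relative entropy. For nonnegative arrays, $\mathrm{KL}(p|q)=\sum(p\log(p/q)-p+q)$.

The empirical measure $\hat\rho$ of an $n$-sample of $\rho_t$ satisfies
$$\mathbb E\,W_2^2(\hat\rho,\rho_t)\le Cn^{-2/d}\le C\varepsilon. \tag{2.1}$$
This holds for the uniform density when $d\ge3$ [19], and the $\rho_t$ are uniformly Lipschitz images of that density [17].

Let $\mathcal N$ be the space of locally finite point configurations in $\mathbb R^d$, with the vague topology. Let $\mathsf P_\lambda$ be the Poisson law of intensity $\lambda$. For configurations $\xi,\xi'$ and points $x\in\xi$, $y\in\xi'$, the *edge* from $x$ to $y$ is
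$$e(x,y)=(z,\omega,\omega')=\big(y-x,\ (\xi-x)\setminus\{0\},\ (\xi'-y)\setminus\{0\}\big).$$
We give the space of edges the measure $\Lambda_\lambda=\lambda\,dz\otimes\mathsf P_\lambda\otimes\mathsf P_\lambda$.

A *stationary plan* is a measurable function $p\ge0$ of an edge such that the matrix $p(e(x,y))$ is doubly stochastic for $\mathsf P_\lambda\otimes\mathsf P_\lambda$-almost every $(\xi,\xi')$. By Mecke's formula [13], $p\Lambda_\lambda$ is then a probability measure under which $\omega$ and $\omega'$ each have law $\mathsf P_\lambda$. The *free energy* of $p$ is
$$\mathcal F(p)=\Lambda_\lambda\big[p\log p+\tfrac12p|z|^2\big].$$
Its integrand equals
$$\big(p\log p+\tfrac14p|z|^2+e^{-|z|^2/4}\big)+\tfrac14p|z|^2-e^{-|z|^2/4}, \tag{2.2}$$
and the first term is nonnegative and convex in $p$. So the free energy controls the second moment. Moreover, if plans converge locally in measure and their free energies converge to that of the limit, then their second moments converge too. This follows by applying Fatou's lemma to each of the first two terms.

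### Statement of the results

**Proposition 2.1.** *The free energy has a unique minimizer $\pi_\lambda$ among stationary plans. It is positive almost everywhere, and invariant under $O(d)$ and under the reversal $(z,\omega,\omega')\mapsto(-z,\omega',\omega)$. It can be chosen jointly measurable in $\lambda$ and the edge.*

Put $\Pi_\lambda=\pi_\lambda\Lambda_\lambda$. For measurable $\chi:\mathcal N\to\mathbb R$ write $\delta\chi=\chi(\omega')-\chi(\omega)$, and define
$$D(\lambda)=\inf_\chi\ \Pi_\lambda\big[(z_1+\delta\chi)^2\big]. \tag{2.3}$$

Let $\mathcal G$ be the closure in $L^2(\Pi_\lambda)$ of the functions $\delta\chi$ with $\chi$ bounded. By truncation, $\mathcal G$ contains every square-integrable $\delta\chi$. Let $\tilde z$ be the coordinatewise projection of $z$ on $\mathcal G^\perp$. By isotropy, and because $\tilde z$ is odd under reversal,
$$\Pi_\lambda[\tilde z\otimes\tilde z]=\Pi_\lambda[\tilde z\otimes z]=D(\lambda)I,\qquad \Pi_\lambda[\tilde z\,|\,\omega]=\Pi_\lambda[\tilde z\,|\,\omega']=0. \tag{2.4}$$

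**Theorem 2.2.** *The function $D$ is continuous, and for all $\lambda>0$,*
$$D(\lambda)>1,\qquad c_d\lambda^{-2/d}\le D(\lambda)\le(1+C_d\lambda^{-1/d})^2.$$

Consider the equation
$$\partial_t(\rho u)+\operatorname{div}(\rho u\nabla\psi)=\frac{\sigma^2}2\operatorname{div}\big(\rho D(\theta\rho)\nabla u\big). \tag{2.5}$$
It is uniformly parabolic, in divergence form, with bounded coefficients. It therefore has a unique weak solution in $L^2_tH^1_x\cap C_tL^2_x$ for each $L^2$ initial datum, and a continuous fundamental solution with Gaussian bounds [2].

Let $\mathbf P^\theta\in\mathcal P(\Omega)$ be the Markov law with initial density $\rho_0$ whose transition from time $s$ to time $t$ maps $\rho_su_s$ to $\rho_tu_t$. Since $u=1$ solves (2.5), the marginals of $\mathbf P^\theta$ are the $\rho_t$. The main result is the following.

**Theorem 2.3.** *Under (1.3), $\mathbf R^T\to\mathbf P^\theta$ narrowly, in probability.*

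**Corollary 2.4.** *Let $0\le s<t\le1$, let $f$ be continuous, and put $u(s,x)=\mathbf P^\theta[f(X_t)\,|\,X_s=x]$. With $i=\lfloor sT\rfloor$,*
$$\mathbb E\,\frac1n\sum_k\Big|\mathbf R^T[f(X_t)\,|\,k_i=k]-u(s,x_{i,k})\Big|\to0.$$

**Corollary 2.5.** *Let the data come from (1.1), and put $\tau=\lim Tn^{-2/d}$. Then $\mathbf P^\theta=\mathbf P$ if and only if $\sigma^2D(\theta\rho)\equiv\sigma_0^2$. This fails for every ground truth when $\sigma\ge\sigma_0$. It fails for every $\sigma>0$ when $c_d\tau(\min\rho)^{-2/d}>\sigma_0^2$.*

Theorem 2.3 will follow from two results about a single step. Draw $i$ uniformly in $\{0,\dots,T-1\}$, and then two independent $n$-samples $\mathsf x,\mathsf y$ of the *same* density $\rho_{t_i}$. Let $(\pi_{kl})$ be their Sinkhorn matrix. For a function $G$ of $(i,\mathsf x,\mathsf y,k,l)$, set
$$\Lambda^T[G]=\mathbb E\,\frac1n\sum_{k,l}G,\qquad \Pi^T[G]=\Lambda^T[\pi_{kl}G].$$
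The *picture* of $(k,l)$ is $(t_i,x_k,z,\omega,\omega')$, where
$$z=\frac{y_l-x_k}{\sqrt\varepsilon},\qquad \omega=\Big\{\frac{x_j-x_k}{\sqrt\varepsilon}\Big\}_{j\ne k},\qquad \omega'=\Big\{\frac{y_j-y_l}{\sqrt\varepsilon}\Big\}_{j\ne l}.$$
On the space of pictures, define
$$\Lambda=dt\,\rho_t(x)dx\,\Lambda_{\theta\rho_t(x)},\qquad \pi(t,x,\cdot)=\pi_{\theta\rho_t(x)},\qquad \Pi=\pi\Lambda.$$

A function of the picture is *cylindrical* if it is a smooth bounded function, with bounded derivatives, of $(t,x,z)$ and of finitely many sums $\sum_{w\in\omega}\zeta(w)$ and $\sum_{w\in\omega'}\zeta(w)$ with $\zeta\in C_c^\infty$. A countable family of these is dense in $L^2$ of every finite measure. A *test function* is a cylindrical function that vanishes for large $|z|$.

We use the following standard *Poisson approximation*. On finitely many disjoint windows of size $O(\sqrt\varepsilon)$, the rescaled samples are close in total variation to independent Poisson processes with the local intensities $\theta\rho$. This holds uniformly in time and position, and the numbers of points in the windows have bounded moments of all orders. In particular, the $\Lambda^T$-distribution of the picture converges narrowly to $\Lambda$ on each set $\{|z|\le r\}$.

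**Theorem 2.6** (local limit).

*(a) For every $\eta>0$ there is a test function $q$ with $\Lambda[|q-\pi|]\le\eta$ and $\limsup_T\Lambda^T[|q-\pi_{kl}|]\le\eta$.*

*(b) We have $\Pi^T[|z|^2\,|\,i]\le C$ for every $i$, and $|z|^2$ is uniformly integrable under the measures $\Pi^T$.*

To obtain convergence in probability, we follow two cells at once. A *state* is a sample with two tags, $S=(k^1,k^2,\mathsf x)$ or $S'=(l^1,l^2,\mathsf y)$. Set
$$\boldsymbol\Lambda^T[G]=\mathbb E\,\frac1{n^2}\sum_{k^1,k^2,l^1,l^2}G,\qquad \boldsymbol\Pi^T[G]=\boldsymbol\Lambda^T[\pi_{k^1l^1}\pi_{k^2l^2}G].$$
The picture $(t,\mathbf x,\mathbf z,\boldsymbol\omega,\boldsymbol\omega')$ now consists of the pictures of $(k^1,l^1)$ and $(k^2,l^2)$.

Put $\boldsymbol\rho=\rho_t\otimes\rho_t$ and $\lambda^a=\theta\rho_t(x^a)$ for $a=1,2$. The limit measures are
$$\boldsymbol\Lambda=dt\,\boldsymbol\rho\,d\mathbf x\,(\Lambda_{\lambda^1}\otimes\Lambda_{\lambda^2}),\qquad \boldsymbol\Pi=(\pi\otimes\pi)\boldsymbol\Lambda.$$
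Pairs of nearby tags carry negligible mass, and $n^{-1}\#\{(k,l):|z|\le r\}$ has bounded moments. So the Poisson approximation and Theorem 2.6 carry over to pairs.

For fixed $(t,\mathbf x)$, define $\mathcal G$ as before, now with functions $\chi(\boldsymbol\omega)$. By (2.4), the projection of $\mathbf z$ on $\mathcal G^\perp$ is $\tilde{\mathbf z}=(\tilde z^1,\tilde z^2)$. Its covariance is $\mathbf D=\operatorname{diag}(D(\lambda^1)I,D(\lambda^2)I)$.

For a function $F(i,S)$, write $\delta F=(F(i,S')-F(i,S))/\sqrt\varepsilon$. Such a function may depend on the entire sample.

**Theorem 2.7** (limits of increments). *Let $F=F^T$ be uniformly bounded, with $\sup_T\boldsymbol\Pi^T[(\delta F)^2]<\infty$. Suppose that*
$$\boldsymbol\Pi^T[F(i,S)f(t_i,\mathbf x)]\to\iint uf\boldsymbol\rho\,d\mathbf x\,dt$$
*for all continuous $f$. Then $u\in L^2_tH^1_{\mathbf x}$, and along a subsequence there is $g\in L^2(\boldsymbol\Pi)$ such that:*

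*(a) $\boldsymbol\Pi^T[G\,\delta F]\to\boldsymbol\Pi[Gg]$ for every continuous function $G$ of the picture with $|G|\le C(1+|\mathbf z|)$;*

*(b) $g-\nabla u\cdot\mathbf z\in\mathcal G$ for almost every $(t,\mathbf x)$.*

### 2.1 Proof of Theorem 2.3

**Step 1: reduction to reversible steps.** Let $\Phi_t$ be the flow of $\nabla\psi$, which carries $\rho_0$ to $\rho_t$, and put $\Theta_i=\Phi_{t_{i+1}}\circ\Phi_{t_i}^{-1}$. Then $\mathsf y=\Theta_i^{-1}\mathsf x_{i+1}$ is a sample of $\rho_{t_i}$ that is independent of $\mathsf x_i$. Let $\bar\pi^i$ be the Sinkhorn matrix of $\mathsf x_i,\mathsf y$. Define $\bar{\mathbf R}^T$ like $\mathbf R^T$, on the same points, with $\bar\pi^i$ in place of $\pi^i$.

Put $m_i=\mathbb E\,n^{-1}\sum_{k,l}\bar\pi^i_{kl}|y_l-x_{i,k}|^4$. The variable $\varepsilon|z|^2$ is bounded and tends to zero in $\Pi^T$-probability. Theorem 2.6(b) thus gives
$$\sum_im_i=\sigma^2\varepsilon\,\Pi^T[|z|^4]\to0. \tag{2.6}$$

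Since $\Theta_iy=y+T^{-1}\nabla\psi(t_i,y)+O(\varepsilon^2)$, we have
$$\frac{|\Theta_iy-x|^2}{2\varepsilon}=\frac{|y-x|^2}{2\varepsilon}+\frac{\psi(t_i,y)-\psi(t_i,x)}{\sigma^2}+O(|y-x|^2+\varepsilon).$$
For $|y-x|\le1/4$ this is Taylor's formula, and otherwise it follows from the Lipschitz continuity of the cost. The middle term does not affect the Sinkhorn matrix. By Lemma A.1(ii) and the chain rule for entropy,
$$\mathbb E\,\mathrm H(\bar{\mathbf R}^T|\mathbf R^T)\le\sum_i\mathbb E\,\frac1n\mathrm{KL}(\bar\pi^i|\pi^i)\le C\sum_i(m_i+\varepsilon^2)\to0.$$
By Pinsker's inequality, it suffices to treat $\bar{\mathbf R}^T$.

Given the data, run two independent copies $\mathbf X=(X^1,X^2)$ of this chain. We will show that the unconditional law of $\mathbf X$ tends to $\mathbf P^\theta\otimes\mathbf P^\theta$. For every bounded continuous $H$, the mean of $\bar{\mathbf R}^T[H]$ then tends to $\mathbf P^\theta[H]$ and its variance to zero, which proves the theorem.

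The states $S_i=(k_i^1,k_i^2,\Phi_{t_i}^{-1}\mathsf x_i)$ form a Markov chain, because each new sample is independent of the past. They all have the same law: two uniform tags and an independent $n$-sample of $\rho_0$. Norms and scalar products below refer to this law.

Exchanging the two samples transposes $\bar\pi^i$. Hence $(S_i,S_{i+1})$ is exchangeable, and its transition operator $K_i$ is self-adjoint. At step $i$ we view both states through $\Phi_{t_i}$. With $i$ uniform, $(i,S_i,S_{i+1})$ then has law $\boldsymbol\Pi^T$, and
$$\sum_i\langle F_i,(I-K_i)G_i\rangle=\frac{\sigma^2}2\boldsymbol\Pi^T[\delta F\,\delta G]. \tag{2.7}$$

**Step 2: slow variation in time.** Let $f(t,\mathbf x)$ be smooth and $\chi(t,\mathbf x,\boldsymbol\omega)$ cylindrical. Define
$$G_i(S)=f(t_i,\mathbf x)+\sqrt\varepsilon\,\chi(t_i,\mathbf x,\boldsymbol\omega),\qquad B_i=(K_i-I)G_i,$$
where $S$ is viewed through $\Phi_{t_i}$. Put $\dot f=\partial_tf+\sum_a\nabla\psi(t,x^a)\cdot\nabla_{x^a}f$. Along the flow, rescaled relative positions in a bounded window move at bounded speed. Therefore
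$$G_{i+1}-G_i=T^{-1}\dot f(t_i,\mathbf x)+O(\varepsilon^{3/2})\quad\text{in }L^1. \tag{2.8}$$

We claim that
$$\sum_i\|B_{i+1}-B_i\|_1\to0. \tag{2.9}$$
Write
$$B_{i+1}-B_i=(K_{i+1}-I)(G_{i+1}-G_i)+(K_{i+1}-K_i)G_i.$$
The first term is $O(\varepsilon^{3/2})$ in $L^1$, by (2.8) and Theorem 2.6(b).

For the second, $\Theta_i$ changes distances by a factor $1+O(\varepsilon)$. For a given pair of states, the cost matrices at steps $i$ and $i+1$ thus differ by $O(|y-x|^2)$. By Lemma A.1(ii), the relative entropy between the laws of $(S_i,S_{i+1})$ and $(S_{i+1},S_{i+2})$ is at most $Cm_i$. So is their squared Hellinger distance. Under both laws, $G_i(S')-G_i(S)$ has $L^2$ norm $O(\sqrt\varepsilon)$. Cauchy–Schwarz gives $\|(K_{i+1}-K_i)G_i\|_1\le C\sqrt{\varepsilon m_i}$, and (2.9) follows from (2.6).

**Step 3: tightness.** Take $\chi=0$ and $f$ independent of time. Let $\Delta_i=G_i(S_{i+1})-G_i(S_i)$. The increments of $f(\mathbf X_{t_i})$ are $\Delta_i+O(1/T)$, and
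$$2\Delta_i=\big(\Delta_i-B_i(S_i)\big)+\big(\Delta_i+B_i(S_{i+1})\big)+\big(B_i(S_i)-B_i(S_{i+1})\big).$$
The first terms are forward martingale differences. By exchangeability, the second terms are backward martingale differences.

Split $\Delta_i$ according to whether $|\mathbf z|\le r$, and split $B_i$ accordingly. The short parts give martingales with increments at most $Cr\sqrt\varepsilon$. These are tight with continuous limits, by Burkholder's inequality and Kolmogorov's criterion. By Doob's inequality, the long parts give martingales whose maxima have second moment at most $C\boldsymbol\Pi^T[|\mathbf z|^2;|\mathbf z|>r]$, which is uniformly small for large $r$.

The same splitting shows that the largest step, and the largest of the $|B_i(S_i)|$ and $|B_i(S_{i+1})|$, tend to zero in probability. Summation by parts and (2.9) then show that the partial sums of the third terms tend to zero uniformly, in probability. Applying this to the coordinates of an embedding of $\mathcal X^2$ proves that $\mathbf X$ is tight.

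**Step 4: identification.** Let $\mathbf Q$ be a limit law. Its marginals are $\rho_t\otimes\rho_t$. Fix $s<1$ and a continuous function $H$ of the paths up to time $s$, with $|H|\le1$. For $t\ge s$, let
$$u(t,\mathbf x)=\mathbf Q[H\,|\,\mathbf X_t=\mathbf x].$$

For $t_i\ge s$, put $U_i(S)=\mathbb E[H\,|\,S_i=S]$ and $F_i=(U_i+U_{i+1})/2$. Set $u$ and $F$ to zero at earlier times. Reversibility gives $U_{i+1}=K_iU_i$. The spectrum of $K_i$ lies in $[-1,1]$, so
$$\langle F_i,(I-K_i)F_i\rangle\le\tfrac12\langle U_i,(I-K_i^2)U_i\rangle=\tfrac12\big(\|U_i\|_2^2-\|U_{i+1}\|_2^2\big).$$
These terms sum to at most $1/2$. Thus Theorem 2.7 applies to $F$, with weak limit $u$, and provides a function $g$.

Take $G$ as in Step 2, with $f$ and $\chi$ compactly supported in $t\in(s,1)$. Telescoping $\langle U_i,G_i\rangle$ gives
$$\sum_i\langle U_{i+1},G_{i+1}-G_i\rangle=-\sum_i\langle U_i,B_i\rangle=-\sum_i\langle F_i,B_i\rangle+o(1),$$
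where the last equality is summation by parts and (2.9). By (2.6), $\delta G-\nabla f\cdot\mathbf z-\delta\chi$ tends to zero in $L^2(\boldsymbol\Pi^T)$. So (2.7), (2.8) and Theorem 2.7(a) yield
$$\iint u\dot f\boldsymbol\rho=\frac{\sigma^2}2\boldsymbol\Pi\big[g\,(\nabla f\cdot\mathbf z+\delta\chi)\big].$$

Taking $f=0$ shows that $g\perp\mathcal G$ for almost every $(t,\mathbf x)$ with $t>s$. Together with Theorem 2.7(b), this gives $g=\nabla u\cdot\tilde{\mathbf z}$. Taking $\chi=0$ then gives
$$\iint u\dot f\boldsymbol\rho=\frac{\sigma^2}2\iint\mathbf D\nabla u\cdot\nabla f\,\boldsymbol\rho.$$

This is the weak form of the equation for two independent copies of (2.5). The solution $u$ is bounded, weakly continuous on $[s,1]$, and in $L^2_tH^1_{\mathbf x}$. By uniqueness, $u_t\boldsymbol\rho_t$ is the image of $u_s\boldsymbol\rho_s$ under the transition of $\mathbf P^\theta\otimes\mathbf P^\theta$. Since $s$ and $H$ are arbitrary, $\mathbf Q$ is Markov with these transitions. Hence $\mathbf Q=\mathbf P^\theta\otimes\mathbf P^\theta$. ∎

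### 2.2 Proof of Proposition 2.1

We use the following theorem of Huesmann and Sturm [11]. For $d\ge3$ there is a translation-equivariant partition of $\mathbb R^d$ into cells $C_x$ of volume $1/\lambda$, determined by a Poisson process of intensity $\lambda$ and indexed by its points, such that the point $A$ whose cell contains the origin satisfies $\mathbb E|A|^2=C\lambda^{-2/d}<\infty$.

Let $\gamma$ be the standard Gaussian density. Using the cells of $\xi$ and of $\xi'$, put
$$p(e(x,y))=\lambda\int_{C_x}\int_{C'_y}\gamma(w-v)\,dw\,dv.$$
This is a positive stationary plan. By the mass transport principle, the law of $z$ under $p\Lambda_\lambda$ is that of $Z+A'-A$, where $Z\sim\gamma$, $A'$ is a copy of $A$, and the three are independent. Its second moment is at most $d+2\mathbb E|A|^2$.

Also, $\lambda p$ is the average of $\gamma(w-v)$ over $C_x\times C'_y$. Jensen's inequality gives $\Lambda_\lambda[p\log(\lambda p)]\le\int\gamma\log\gamma$. Hence
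$$\mathrm H(p\Lambda_\lambda\,|\,\gamma\otimes\mathsf P_\lambda\otimes\mathsf P_\lambda)=\mathcal F(p)+\log\big(\lambda(2\pi)^{d/2}\big)\le C\lambda^{-2/d}. \tag{2.10}$$

A minimizing sequence takes values in $[0,1]$, so it has a weak-$*$ limit point. Its second moments are bounded by (2.2), so the row and column constraints pass to the limit. Convexity and (2.2) give lower semicontinuity. The minimizer is unique by strict convexity, and the symmetries follow from uniqueness.

For $0<s<1$,
$$\mathcal F((1-s)\pi_\lambda+sp)-\mathcal F(\pi_\lambda)\le s\big(\mathcal F(p)-\mathcal F(\pi_\lambda)\big)+s\log s\;\Lambda_\lambda[p;\pi_\lambda=0].$$
The left side is nonnegative. Letting $s\to0$ shows that $\pi_\lambda>0$ almost everywhere.

Finally, dilate by $\lambda^{1/d}$. Then $\pi_\lambda$ becomes the minimizer $\pi^{(\beta)}$ of $\Lambda_1[p\log p+\beta p|z|^2/2]$, where $\beta=\lambda^{-2/d}$. Second moments are locally bounded in $\beta$. So $\pi^{(\beta')}$ minimizes the functional with parameter $\beta$ up to an error $O(|\beta-\beta'|)$.

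Comparison with the midpoint and Pinsker's inequality give $\pi^{(\beta')}\to\pi^{(\beta)}$ in $L^1(\Lambda_1)$ as $\beta'\to\beta$. By the argument after (2.2), the second moments converge too. Thus
$$\beta\mapsto\pi^{(\beta)}\quad\text{is continuous in }L^1\big((1+|z|^2)\Lambda_1\big). \tag{2.11}$$
In particular, there is a jointly measurable version. ∎

### 2.3 Proof of Theorem 2.6

For an array $p$, write $\mathcal F^T(p)=\Lambda^T[p\log p+p|z|^2/2]$, and let $\mathcal F^T_*$ be its value at the Sinkhorn matrix. Put $\mathcal F_*=\Lambda[\pi\log\pi+\pi|z|^2/2]$.

**Step 1: lower bound on the free energy.** Compare the Sinkhorn matrix with an optimal permutation. By (2.1), its mean free energy is at most $C$ for every $i$. By (2.2), $\Pi^T[|z|^2\,|\,i]\le C$.

Along a subsequence, the joint $\Lambda^T$-distribution of the picture and of $\pi_{kl}\in[0,1]$ converges on each set $\{|z|\le r\}$. Let $p_*$ be the conditional mean of the last coordinate given the picture, in the limit.

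Let $G$ be a bounded continuous function of $(t_i,x_k)$ and of both rescaled samples seen from $x_k$. It does not depend on $l$, so $\Pi^T[G]=\mathbb E\,n^{-1}\sum_kG$. Since $z$ is tight under $\Pi^T$, this identity passes to the limit. It says that the rows of $p_*$ sum to one. The same argument applies to columns.

Thus $p_*(t,x,\cdot)$ is a stationary plan for almost every $(t,x)$. Fatou's lemma and Jensen's inequality, applied through (2.2), give
$$\liminf_T\mathcal F^T_*\ge\mathcal F_*. \tag{2.12}$$

**Step 2: the dual potential.** For the rest of the proof, dilate the torus by $\varepsilon^{-1/2}$, so that its volume is of order $n$. Write $\pi_{kl}=\exp(a_k+b_l-|y_l-x_k|^2/2)$, and put
$$\varphi(x)=-\log\sum_l\exp\big(b_l-|y_l-x|^2/2\big).$$
Viewing $\varphi$ as a periodic function, $|x|^2/2-\varphi$ is convex on $\mathbb R^d$. Almost surely,
$$\varphi(x_k)=a_k,\qquad\varphi(y_l)\le-b_l,\qquad\nabla\varphi(x_k)=-\sum_l\pi_{kl}(y_l-x_k).$$

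Let $\varphi_R=\varphi*\kappa_R$, where $\kappa_R$ is a standard even mollifier supported in the ball of radius $R\ge1$. Apply Lemma A.2 to the optimal map from the dilated density $\rho_{t_i}$ to the empirical measure of $\mathsf x$, first with $\varphi$ and then with $\varphi_R$. By (2.1) and Step 1,
$$\mathbb E\int|\nabla\varphi|^2\le Cn,\qquad\mathbb E\sum_k|\nabla\varphi_R(x_k)|^2\le Cn, \tag{2.13}$$
with $C$ independent of $R$.

**Step 3: a trial matrix.** Choose $r$ large. Then choose a test function $q$ with $0\le q\le\mathbf 1_{|z|\le r}$ that is close to $\pi\mathbf 1_{|z|\le r}$ in $L^1(\Lambda)$. Evaluate it on pictures, and set
$$p_{kl}=q_{kl}\Big/\max\Big(1,\sum_{l'}q_{kl'},\sum_{k'}q_{k'l}\Big).$$
The deficits $\alpha_k=1-\sum_lp_{kl}$ and $\alpha'_l=1-\sum_kp_{kl}$ lie in $[0,1]$.

The sum $\sum(q-p)$ is at most the total excess over $1$ of the row and column sums of $q$. By Poisson approximation,
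$$\limsup_T\Lambda^T[q-p]\le2\Lambda\big[|q-\pi\mathbf 1_{|z|\le r}|\big].$$

Write $\approx$ for equality up to an error whose upper limit in absolute value, as $T\to\infty$, can be made arbitrarily small by the choice of $r$ and $q$. The set $\{|z|\le r\}$ has bounded measure and $q$ is chosen after $r$. So for every fixed $\ell$,
$$\mathcal F^T(p)\approx\mathcal F_*,\qquad\Lambda^T[p]\approx1,\qquad\Lambda^T[p|z|^2;|z|>\ell]\approx\nu_\ell:=\Pi[|z|^2;|z|>\ell].$$

**Step 4: comparison.** The exponential form of $\pi_{kl}$ gives the identity
$$\mathbb E\,\frac1n\mathrm{KL}\big(p\,|\,(\pi_{kl})\big)+\mathcal F^T_*=\mathcal F^T(p)+\mathbb E\,\frac1n\Big(\sum_k(1+a_k)\alpha_k+\sum_lb_l\alpha'_l\Big). \tag{2.14}$$
By Step 2, $\sum a_k\alpha_k+\sum b_l\alpha'_l\le E_1+E_2+E_3$, where
$$E_1=\sum_k(\varphi-\varphi_R)(x_k)\,\alpha_k-\sum_l(\varphi-\varphi_R)(y_l)\,\alpha'_l,$$
$$E_2=\sum_k\varphi_R(x_k)-\sum_l\varphi_R(y_l),\qquad E_3=\sum_{k,l}p_{kl}\big(\varphi_R(y_l)-\varphi_R(x_k)\big).$$
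We fix $\ell$ and $R$ before choosing $r$ and $q$.

*The term $E_1$.* The interior gradient bound for convex functions gives
$$|\varphi-\varphi_R|(x)\le C_R\int_{B(x,2R)}(1+|\nabla\varphi|).$$
Hence $|E_1|\le C_R\int(1+|\nabla\varphi|)N$, where $N(v)$ is the total deficit of the points within distance $2R$ of $v$. The third moment of $N(v)$ is bounded, and $n^{-1}\mathbb E\int N\approx0$. So $n^{-1}\mathbb E\int N^2\approx0$, and (2.13) gives $\mathbb E|E_1|/n\approx0$.

*The term $E_2$.* It is at most $\|\nabla\varphi\|_2$ times the $\dot H^{-1}$ norm of the difference of the two counting measures, convolved with $\kappa_R$. The two samples have the same law, so each Fourier sum of this difference has second moment at most $2n$. The mean square of the norm is therefore at most
$$2n\,\varepsilon^{d/2}\sum_{w\in2\pi\sqrt\varepsilon\,\mathbb Z^d\setminus\{0\}}\frac{|\hat\kappa_1(Rw)|^2}{|w|^2}\le CnR^{2-d}.$$
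Here we used $d\ge3$. Thus $\mathbb E|E_2|/n\le CR^{1-d/2}$.

*The term $E_3$.* For edges with $|z|>\ell$, use
$$\varphi_R(y_l)-\varphi_R(x_k)\le\nabla\varphi_R(x_k)\cdot z+|z|^2/2.$$
By (2.13), their contribution to $\mathbb EE_3/n$ is at most $C\sqrt{\nu_\ell}+\nu_\ell$, up to a term $\approx0$.

The other edges contribute $\int\nabla\varphi\cdot j_R$, where
$$j_R(v)=\sum_{|z|\le\ell}p_{kl}\,z\int_0^1\kappa_R(x_k+sz-v)\,ds.$$
This is a local quantity, bounded by a polynomial in the numbers of nearby points. In $n^{-1}\mathbb E\int|j_R|^2$ we may therefore replace $p$ by $q$, pass to the Poisson limit, and replace $q$ by $\pi$, with total error $\approx0$.

In the limit, $j_R$ is the average at scale $R$ of a stationary ergodic random vector measure with finite second moments. Its mean density is $\lambda\,\Pi_\lambda[z;|z|\le\ell]$, which is zero by symmetry. The mean ergodic theorem and dominated convergence in $(t,x)$ show that the limiting mean square tends to zero as $R\to\infty$.

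**Step 5: conclusion.** Given $\eta>0$, choose $\ell$, then $R$, then $r$ and $q$. By (2.14),
$$\limsup_T\Big(\mathbb E\,\frac1n\mathrm{KL}\big(p\,|\,(\pi_{kl})\big)+\mathcal F^T_*\Big)\le\mathcal F_*+\eta.$$
Together with (2.12), this shows that $\mathcal F^T_*\to\mathcal F_*$ and that the divergence has upper limit at most $\eta$. Pinsker's inequality for measures of mass at most one gives (a).

By (a) and the argument after (2.2), $\Pi^T[|z|^2]\to\Pi[|z|^2]$. The law of $z$ also converges, so $|z|^2$ is uniformly integrable. ∎

### 2.4 Proof of Theorem 2.2

**Upper and lower bounds.** The minimizer $\pi_\lambda$ also satisfies (2.10). Talagrand's inequality $W_2^2(\mu,\gamma)\le2\mathrm H(\mu|\gamma)$ [20], applied to the law of $z$, gives
$$D(\lambda)\le\Pi_\lambda[z_1^2]\le(1+C_d\lambda^{-1/d})^2.$$
Since $\pi_\lambda\le1$, every $\mathbb R^d$-valued $\chi$ satisfies $\Pi_\lambda[|z+\delta\chi|\le r]\le\lambda|B(0,r)|$. Choose $r$ so that the right side is $1/2$. Then $d\,D(\lambda)\ge r^2/2$, which is the lower bound.

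**Continuity.** We have $D(\lambda)=\beta\inf_\chi\Lambda_1[\pi^{(\beta)}(z_1+\delta\chi)^2]$, where $\chi$ may be taken bounded. So (2.11) gives upper semicontinuity.

Conversely, let $\beta_j\to\beta$, and let $g_j=z_1+\delta\chi_j$ satisfy $\Lambda_1[\pi^{(\beta_j)}g_j^2]\to L$. Along a subsequence, $\pi^{(\beta_j)}\to\pi^{(\beta)}$ almost everywhere. The weights $w_J=\inf_{j\ge J}\pi^{(\beta_j)}$ are then positive and increase to $\pi^{(\beta)}$.

By Mazur's lemma in $L^2(w_1\Lambda_1)$, convex combinations of the tails of $(g_j)$ converge almost everywhere to some $g$. Fixing a generic $\omega$ shows that $g$ is again of the form $z_1+\delta\chi$. Fatou's lemma gives $\Lambda_1[w_Jg^2]\le L$ for all $J$, hence $\Lambda_1[\pi^{(\beta)}g^2]\le L$. This is lower semicontinuity.

**The inequality $D>1$.** Take $\rho=1$ and $\theta=\lambda$, and use states with one tag. Let $f$ be a smooth periodic function of the first coordinate with $\int f'^2=1$. Let $\chi(\omega)$ be cylindrical, and put
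$$F(k,\mathsf x)=f(x_k)+\sqrt\varepsilon f'(x_k)\chi(\omega),\qquad V_{kl}=\sqrt\varepsilon\,\partial\log\pi_{kl},$$
where $\partial$ is the derivative in the first coordinate of $x_k$.

We have $\sum_l\pi_{kl}V_{kl}=0$, and $F(l,\mathsf y)$ does not depend on $x_k$. Integration by parts in $x_k$ gives
$$\Pi^T[\delta F\,f'(x_k)V]=-\Pi^T[f''(x_k)F(l,\mathsf y)]\to1.$$

By Lemma A.1(iii) and a second integration by parts,
$$\Pi^T[(1+\pi_{kl})f'^2V^2]\le\Pi^T[f'^2Vz_1]\le\Pi^T\big[f'^2-\sqrt\varepsilon\,(f'^2)'z_1\big]\to1.$$
The second inequality holds because the distributional derivative $\partial(y_l-x_k)_1$ is $-1$ plus a positive measure on the cut locus.

Now $\delta F-f'(x_k)(z_1+\delta\chi)\to0$ in $L^2(\Pi^T)$. Cauchy–Schwarz and Theorem 2.6 yield
$$1\le\lim_T\Pi^T\Big[\frac{(\delta F)^2}{1+\pi_{kl}}\Big]=\Pi_\lambda\Big[\frac{(z_1+\delta\chi)^2}{1+\pi_\lambda}\Big].$$
By density, $1\le\Pi_\lambda[\tilde z_1^2/(1+\pi_\lambda)]$. Since $\pi_\lambda>0$, this is strictly less than $\Pi_\lambda[\tilde z_1^2]=D(\lambda)$. ∎

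### 2.5 Proof of Theorem 2.7

**Step 1: extraction.** By Theorem 2.6(a), the weight $\pi_{k^1l^1}\pi_{k^2l^2}$ converges, jointly with the picture, to the positive function $\pi\otimes\pi$ of the picture. The energy bound therefore makes $\delta F$ tight under $\boldsymbol\Lambda^T$ on each set $\{|\mathbf z|\le r\}$.

Pass to a subsequence along which the picture and $\delta F$ converge jointly on all these sets. By Fatou's lemma, the limit of $\delta F$ is square integrable against the weight. Its conditional mean $g$, given the picture, is thus defined $\boldsymbol\Lambda$-almost everywhere and lies in $L^2(\boldsymbol\Pi)$.

Statement (a) follows, because $\delta F$ is bounded in $L^2(\boldsymbol\Pi^T)$ and $G^2$ is uniformly integrable.

**Step 2: the form of $g$.** Take three independent samples, and sum over all their tags with weight $n^{-2}$. The resulting states satisfy
$$\delta F(S_0,S_1)+\delta F(S_1,S_2)=\delta F(S_0,S_2).$$
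Pass to a joint limit of these three numbers and the three pictures, on sets where the displacements are bounded.

Each number depends on only two samples. Given those two, Poisson approximation shows that the tags of the third have asymptotically Lebesgue-distributed rescaled positions and independent Poisson surroundings. In the limit, the conditional law of each number given all three pictures is therefore its conditional law given its own picture. Taking conditional means, for almost every $(t,\mathbf x)$ we obtain
$$g(\mathbf z,\boldsymbol\omega_0,\boldsymbol\omega_1)+g(\mathbf z',\boldsymbol\omega_1,\boldsymbol\omega_2)=g(\mathbf z+\mathbf z',\boldsymbol\omega_0,\boldsymbol\omega_2)\quad\text{a.e.} \tag{2.15}$$

Suppose measurable functions satisfy $A(\mathbf z)+B(\mathbf z')=C(\mathbf z+\mathbf z')$ almost everywhere. For each $\mathbf e$, the differences $A(\cdot+\mathbf e)-A$ and $B(\cdot+\mathbf e)-B$ are then almost everywhere equal to the same constant. This constant is additive and measurable in $\mathbf e$, hence linear. So $A,B,C$ are affine, with a common slope.

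Apply this to (2.15) for fixed configurations. The slope is the same for the three pairs formed from three independent configurations, so it does not depend on them. Fixing a generic $\boldsymbol\omega_0$ in the constant terms gives
$$g=\mathbf p\cdot\mathbf z+\chi(\boldsymbol\omega')-\chi(\boldsymbol\omega), \tag{2.16}$$
with $\mathbf p\in\mathbb R^{2d}$ and $\chi$ measurable, both depending on $(t,\mathbf x)$. In particular $g-\mathbf p\cdot\mathbf z\in\mathcal G$. Projecting on $\mathcal G^\perp$ and using $D\ge1$ gives $\mathbf p\in L^2$.

It remains to show that $\mathbf p=\nabla u$. This is where barriers must be excluded.

**Step 3: moving one point.** We may restrict to $k^1\ne k^2$. Fix a unit vector $e\in\mathbb R^d$, and let $S^e$ be $S$ with $x_{k^1}$ moved by $\sqrt\varepsilon\,e$. The law of $S^e$ has density $1+O(\sqrt\varepsilon)$ with respect to that of $S$. We claim that
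$$Q(S)=\big(F(S^e)-F(S)\big)/\sqrt\varepsilon$$
is uniformly integrable, with $i$ uniform.

Let $KF(S)=\boldsymbol\Pi^T[F(S')\,|\,i,S]$. The function $(KF-F)/\sqrt\varepsilon$ is bounded in $L^2$, so we may replace $F$ by $KF$ in the claim.

The function $KF$ is Lipschitz in $x_{k^1}$, on which it depends only through the Sinkhorn matrix. Let $\partial_e$ be the derivative in this variable in direction $e$, and let $V_{jl}=\sqrt\varepsilon\,\partial_e\log\pi_{jl}$. Since rows sum to one,
$$\partial_eKF(S)=\boldsymbol\Pi^T\big[(V_{k^1l^1}+V_{k^2l^2})\,\delta F\,\big|\,i,S\big].$$

Lemma A.1(iii) gives $\sum_{j,l}\pi_{jl}V_{jl}^2\le\sum_l\pi_{k^1l}|z|^2$. Hence the conditional second moment of $V_{k^1l^1}$ is at most that of $z^1$, and is uniformly integrable by Theorem 2.6(b). Averaging over $k^2$ shows that $V_{k^2l^2}$ has second moment $O(1/n)$.

By Cauchy–Schwarz, $|\partial_eKF|\le\sqrt{YZ}$, where $Y$ is uniformly integrable and $Z$ is bounded in $L^1$. Such a product is uniformly integrable. Integrating along the segment from $S$ to $S^e$ proves the claim.

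**Step 4: the slope.** Along a further subsequence, $Q$ converges jointly with $(t,\mathbf x,\boldsymbol\omega)$. Let $\bar Q(t,\mathbf x,\boldsymbol\omega)$ be the conditional mean of its limit. It is integrable by Step 3.

For smooth $f$, a change of variable in $x_{k^1}$ gives
$$\mathbb E[Qf]\to-\iint u\,e\cdot\nabla_{x^1}(f\boldsymbol\rho).$$
By uniform integrability, the mean of $\bar Q$ over $\boldsymbol\omega$ is therefore the distributional derivative $e\cdot\nabla_{x^1}u$.

On the other hand, $Q(S)=\delta F(S,S')-\delta F(S^e,S')$. In the limit, moving the point replaces $(z^1,\omega^1)$ by $(z^1-e,\omega^1-e)$, and this bijection preserves $\boldsymbol\Lambda$. Take conditional means as in Step 2 and use (2.16). With $\mathbf p=(p^1,p^2)$, this gives
$$\bar Q=p^1\cdot e+\chi(\omega^1-e,\omega^2)-\chi(\omega^1,\omega^2).$$

The last difference is thus integrable. When $\chi$ is replaced by a truncation, its mean is zero by stationarity. By dominated convergence, its mean is zero for $\chi$ itself. So $p^1=\nabla_{x^1}u$, and likewise $p^2=\nabla_{x^2}u$. ∎

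### 2.6 Proofs of the corollaries

**Proof of Corollary 2.4.** By Step 1 of Section 2.1, we may work with $\bar{\mathbf R}^T$. Put $\hat u_j(k)=\bar{\mathbf R}^T[f(X_t)\,|\,k_j=k]$.

For $t_j\le t$, the sequence $\hat u_j(k_j)$ is a bounded martingale. Fix $s'\in(s,t)$. We can choose $j$ with $t_j\in[s,s']$ at which the mean square increment is at most $C\varepsilon$, where constants may now depend on $s'$.

Write $x_k=x_{j,k}$. We have $\hat u_j=\bar\pi^j\hat u_{j+1}$, and $\hat u_{j+1}$ does not depend on $\mathsf x_j$. Lemma A.1(iii), Cauchy–Schwarz and exchangeability give
$$\mathbb E|\nabla_{x_1}\hat u_j(1)|\le C,\qquad\mathbb E|\nabla_{x_2}\hat u_j(1)|\le Cn^{-1/2}.$$

Let $w(x_1)$ be the average of $\hat u_j(1)$ over $x_2$, with the other data fixed. Then $\mathbb E\|\nabla w\|_1\le C$. By the Poincaré inequality and symmetry, $\mathbb E|\hat u_j(k)-w(x_k)|\to0$ for $k=1,2$. For fixed $r>0$, it follows that
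$$\mathbb E\big[\,|\hat u_j(1)-\hat u_j(2)|\ \big|\ |x_1-x_2|\le r\,\big]\le Cr+o(1).$$

So $\hat u_j(k)$ is within $Cr+o(1)$, in mean, of its local average over the sample, taken with a smooth kernel of width $r$. By Theorem 2.3, this average differs from the corresponding average of $u(t_j,\cdot)$ by $o(1)$ in probability, uniformly in the centre. Letting $r\to0$ gives $\mathbb E|\hat u_j(k_j)-u(t_j,X_{t_j})|\to0$.

Now condition on the data and on $k_i$. The upper limit of the quantity in the statement is at most
$$\sup_{s''\in[s,s']}\mathbf P^\theta\big[|u(s'',X_{s''})-u(s,X_s)|\big],$$
which tends to zero as $s'\downarrow s$. ∎

**Proof of Corollary 2.5.** If $\sigma^2D(\theta\rho)\equiv\sigma_0^2$, the two forward equations coincide.

Conversely, suppose $\mathbf P^\theta=\mathbf P$. For smooth data $u_s$, the same smooth function $u$ solves both equations. Subtract them and test against $u$ on $[s,s']$. Dividing by $s'-s$ and letting $s'\downarrow s$ gives
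$$\int\big(\sigma^2D(\theta\rho_s)-\sigma_0^2\big)|\nabla u_s|^2\rho_s=0.$$
The coefficient is continuous and $u_s$ is arbitrary, so the coefficient vanishes. The last two assertions follow from Theorem 2.2, since $\sigma^2\theta^{-2/d}=\tau$. ∎

## 3. Discussion

In the regime (1.3), the sampling errors of Waddington-OT average to a deterministic bias, and one function $D$ describes this bias for every ground truth. For a total budget of $N=nT$ cells, the regime is $T\asymp N^{2/(d+2)}$. Thus the dense designs that [14] suggests for its global estimator should not be carried over to gluing, which is already inconsistent with this number of time-points.

### 3.1 Prospects for future work

**Scope.** The proofs assume a flat torus of dimension $d\ge3$, equal sample sizes and no branching. Unequal sizes and growth weights destroy the exchangeability used in Section 2.1.

**Unregularized transport.** The bounds on $D$ suggest that gluing optimal matchings gives diffusivity $\kappa_dT(n\rho)^{-2/d}$ for some constant $\kappa_d$. We have not proved this. Our argument uses $\sigma>0$ for the uniqueness and positivity of the Poisson plan, and in Lemma A.1.

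**The function $D$.** We do not know whether $D$ is monotone. A formal linearization, which we have not justified, suggests that
$$D(\lambda)=1+\frac{\zeta(1+d/2)}{(4\pi)^{d/2}\lambda}+o(1/\lambda)\qquad(\lambda\to\infty),$$
where $\zeta$ is the Riemann zeta function.

## Appendix A. Sinkhorn matrices and semiconcave functions

**Lemma A.1.** *For a real $n\times n$ matrix $M$, let $\pi=\pi(M)$ minimize $\sum\pi_{kl}(\log\pi_{kl}+M_{kl})$ among doubly stochastic matrices.*

*(i) We have $\pi_{kl}=\exp(a_k+b_l-M_{kl})$ for some $a,b$. The map $M\mapsto\pi$ is smooth and commutes with transposition. It is unchanged when a function of $k$ or a function of $l$ is added to $M$.*

*(ii) If $|\Gamma_{kl}|\le L$ for all $k,l$, then $\mathrm{KL}(\pi(M)\,|\,\pi(M+\Gamma))\le e^L\sum\pi_{kl}\Gamma_{kl}^2$.*

*(iii) Replace one row $(M_{kl})_l$ by $(M_{kl}-sw_l)_l$, and let $V_{jl}=\frac d{ds}\log\pi_{jl}$ at $s=0$. Then*
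$$\sum_l\pi_{kl}(1+\pi_{kl})V_{kl}^2\le\sum_{j,l}\pi_{jl}V_{jl}^2=\sum_l\pi_{kl}V_{kl}w_l\le\sum_l\pi_{kl}w_l^2.$$

*Proof.* Part (i) follows from Sinkhorn's theorem [21] and the implicit function theorem.

For (ii), let $\pi'=\pi(M+\Gamma)$. The two matrices have the same row and column sums, so (i) gives
$$\mathrm{KL}(\pi|\pi')+\mathrm{KL}(\pi'|\pi)=\sum(\pi-\pi')\Gamma.$$
Young's inequality gives $-\sum\pi'\Gamma\le\mathrm{KL}(\pi'|\pi)+\sum\pi(e^{-\Gamma}-1)$. Hence $\mathrm{KL}(\pi|\pi')\le\sum\pi(e^{-\Gamma}-1+\Gamma)$, which proves (ii).

For (iii), we have $V_{jl}=\dot a_j+\dot b_l+\mathbf 1_{j=k}w_l$, and all row and column sums of $(\pi_{jl}V_{jl})$ vanish. This gives the equality. The last inequality then follows by Cauchy–Schwarz.

In column $l$ we have $\sum_{j\ne k}\pi_{jl}V_{jl}=-\pi_{kl}V_{kl}$ and $\sum_{j\ne k}\pi_{jl}\le1$. Therefore $\sum_{j\ne k}\pi_{jl}V_{jl}^2\ge\pi_{kl}^2V_{kl}^2$. Summing over $l$ gives the first inequality. ∎

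Moving $x_k$ by $s\sqrt\varepsilon\,e$ corresponds, to first order and off the cut locus, to $w_l=e\cdot(y_l-x_k)/\sqrt\varepsilon$.

**Lemma A.2.** *Let $\varphi$ be periodic with respect to a cubic lattice, with $|x|^2/2-\varphi$ convex. Let $\mathcal T(x)=x+h(x)$, with $h$ periodic and measurable, take values where $\varphi$ is differentiable. With norms taken over a period,*
$$\|\nabla\varphi\|_2\le C_d\big(\|\nabla\varphi\circ\mathcal T\|_2+\|h\|_2\big),\qquad\|\nabla\varphi\circ\mathcal T\|_2\le C_d\big(\|\nabla\varphi\|_2+\|h\|_2\big).$$

*Proof.* Let $v=-\nabla\varphi(x_0)$ and $s=|v|>0$. Monotonicity of $x-\nabla\varphi(x)$ gives
$$\nabla\varphi(x)\cdot(x-x_0)\le|x-x_0-v/2|^2-s^2/4.$$
Hence $|\nabla\varphi|\ge s/4$ at all points of differentiability in $B(x_0+v/2,s/4)$.

It follows that $G=|\nabla\varphi\circ\mathcal T|+|h|$ is at least $s/8$ on $B(x_0+v/2,s/8)$. Thus $|\nabla\varphi|\le C_d\,\mathcal MG$, where $\mathcal M$ is the Hardy–Littlewood maximal operator.

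Now apply the same observation at $x_0=\mathcal T(x)$. Either $s\le|h(x)|$, or $B(x_0+v/2,s/4)\subset B(x,2s)$. Thus $|\nabla\varphi\circ\mathcal T|\le|h|+C_d\,\mathcal M|\nabla\varphi|$.

Both inequalities follow from the boundedness of $\mathcal M$ on $L^2$. ∎
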